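\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Exponential Gearhart-Koshy acceleration\\
for tomography with canonically ordered rays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In computerized tomography, the Kaczmarz method is slow when it visits the
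directions in the order of increasing angle, so the rows are commonly reordered
before any acceleration is applied.

We show that Gearhart-Koshy acceleration repairs this ordering by itself.
For parallel-beam tomography with $p$ equispaced directions and a polynomial image
model of degree at least $p-1$, the Kaczmarz method needs $\Omega(p)$ cycles to halve
the error in the worst case. The worst-case relative error after $k$ cycles is
$\exp(-\pi^2k/(2\log^2p))+o(1)$ with the line-search, and $\sech(\pi k/\log p)+o(1)$
with Rieger's affine search over all previous iterates.
Analogous formulas hold for arbitrary directions that satisfy a Nyquist condition.

The speedup is specific to the one-way cycle. The relaxed Kaczmarz method, and the
affine search applied to the symmetric cycle, both need a number of cycles that
grows at least like a power of $p$.
\end{abstract}

\section{Introduction}

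The method of Kaczmarz \cite{Kaczmarz} solves a linear system by projecting onto
one equation after another. It has been a standard tool in computerized
tomography since \cite{GBH}. In that application, the rows come in a canonical
ordering by increasing angle. Consecutive projections are then almost identical,
and convergence is slow. The established remedies are to reorder the directions,
to use a small relaxation parameter, or to draw the rows at random, see
\cite{HS}, \cite{HM}, \cite{Natterer} and \cite{SV}. Recent studies of the plain
method, including the influence of the ordering, are \cite{HH} and \cite{YD}.

\medskip

A different remedy is to minimize the error after each cycle. Gearhart and Koshy
\cite{GK} and Tam \cite{Tam} do this along a line, and Rieger \cite{Rieger} does it
over the affine hull of several previous iterates and the result of the cycle.
With unlimited memory, this affine search is a Krylov subspace method \cite{HR}.

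For symmetric cycles, which go back to \cite{BE}, the paper \cite{HR} proves the
Chebyshev estimate, which reduces the number of cycles to its square root. For
general cycles, the paper \cite{WSHX} proves linear convergence with a factor that
depends on the iterates and is no worse than that of the plain method. The
tomography experiments in \cite{Rieger} and \cite{HR} begin by shuffling the rows,
because the canonical ordering is considered too slow to be representative.

\medskip

This paper asks what happens when the rows are \emph{not} shuffled. We consider
parallel-beam tomography of polynomials of degree less than $N$ from $p$ directions,
which are either equispaced or satisfy a Nyquist condition, and we put
$M=\min\{N,p\}$. As $M\to\infty$, the worst-case relative error after $k$ cycles is,
uniformly in $k$,
\begin{align*}
\text{at least }\ &\exp\Big(-\frac{\pi^2k}{2M}\Big)-o(1)
&&\text{for the Kaczmarz method,}\\
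\text{equal to }\ &\exp\Big(-\frac{\pi^2k}{2\log^2M}\Big)+o(1)
&&\text{with the line-search,}\\
\text{equal to }\ &\sech\Big(\frac{\pi k}{\log M}\Big)+o(1)
&&\text{with the full affine search,}
\end{align*}
see Corollary \ref{plain} and Theorems \ref{line} and \ref{affine}. The number of
cycles thus drops to its logarithm, far beyond what the estimates above can give.
We are not aware of an earlier polylogarithmic bound for this ordering.

The mechanism is visible in the plane. Projecting onto a line that turns through
$180$ degrees in small steps hardly shortens a vector, but reverses its sign, so the
solution lies almost halfway between $x$ and its image $P(x)$ under the cycle.
That dense sequences of projections act almost isometrically is known as the Zeno
effect, see \cite{FP}. The difficulty is to prove that in every dimension the cycle
moves \emph{every} vector by a sizeable fraction of its length, even when the steps are
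irregular and not small. We do this by extending Gr\"ochenig's combination of the
Wirtinger and Bernstein inequalities \cite{Groechenig} from a single band-limited
function to the trajectory of a Kaczmarz cycle.

\medskip

All results concern consistent data and exact arithmetic. We prove nothing about
pixel discretizations, and we do not claim that the canonical ordering becomes
better than a well-chosen one.

\section{Preliminaries}

Let $Ax=b$ be a consistent real system with nonzero rows, let $P$ be one Kaczmarz
cycle, and let $x^*$ be the solution closest to the initial point $x_0$. The errors
$e_k=x_k-x^*$ of all methods below lie in $\mc R(A^T)$, and $P(x_k)-x^*=Te_k$,
where $T$ is the product of the orthogonal projectors onto the kernels of the rows.
We always regard $T$ as an operator on $\mc R(A^T)$, where $\|T\|<1$.

The signed lengths of the steps of a cycle with initial error $e$ form the
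residual $r$ from \cite{Rieger}, which satisfies $\|r\|^2=\|e\|^2-\|Te\|^2$.
Our main tool is the Cayley transform
\[W:=(I+T)(I-T)^{-1}=2(I-T)^{-1}-I.\]
With $d:=e-Te$, we have
\begin{equation}\label{cayley}
Wd=e+Te\quad\text{and}\quad\langle Wd,d\rangle=\|r\|^2\ge0.
\end{equation}

For $\ell\in\{1,2,\ldots,\infty\}$, the method $K_\ell$ from \cite{Rieger} computes
\[x_{k+1}=\argmin_{\xi\in\aff(x_{j_k},\ldots,x_k,P(x_k))}\|\xi-x^*\|,\qquad
j_k=\max\{k-\ell+1,0\},\]
without knowledge of $x^*$. Its worst-case relative error
\[E_\ell(k):=\sup_{e_0\ne0}\|e_k\|/\|e_0\|\]
is nonincreasing in $k$. The method $K_1$ is the line-search, which by \cite{Rieger}
and \cite{Tam} maps the error $e$ to
\begin{equation}\label{step}
e-sd,\qquad s=\frac12+\frac{\|r\|^2}{2\|d\|^2}.
\end{equation}
Let $\mc Q_k$ be the set of real polynomials $q$ of degree at most $k$ with $q(1)=1$.
By induction, every method $K_\ell$ satisfies $e_k=q(T)e_0$ for some $q\in\mc Q_k$.
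It is shown in \cite{HR} that $K_\infty$ satisfies
\begin{equation}\label{krylov}
\|e_k\|=\min_{q\in\mc Q_k}\|q(T)e_0\|.
\end{equation}

A bound on $W$ guarantees progress even if $\|T\|$ is close to one.

\begin{lemma}\label{basic}
Let $\|W+I\|\le B$. Then every method $K_\ell$ satisfies
$\|e_{k+1}\|^2\le(1-B^{-2})\|e_k\|^2$, and we have $E_\infty(k)\le B/(k+1)$.
\end{lemma}

\begin{proof}
The search space contains the midpoint of $x_k$ and $P(x_k)$. The parallelogram
identity gives $\|\frac12(e+Te)\|^2\le\|e\|^2-\frac14\|d\|^2$, and
$2\|e\|=\|(W+I)d\|\le B\|d\|$. The second claim follows from \eqref{krylov} and
\begin{equation}\label{cesaro}
\frac1{k+1}\sum_{j=0}^kT^j=\frac{(I-T^{k+1})(W+I)}{2(k+1)}.
\end{equation}
\end{proof}

We now specify the tomography problem. As in \cite{Marr}, the unknown is a polynomial
of degree less than $N$ on the unit disc, and the norm is that of $L^2$. Given angles
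$0=\phi_0<\phi_1<\ldots<\phi_p=\pi$, the data are the integrals over the chords
\[\xi_1\cos\phi_j+\xi_2\sin\phi_j=\cos\frac{l\pi}{N+1},\qquad
j=1,\ldots,p,\quad l=1,\ldots,N.\]
The rows are sorted by increasing $j$. We consider two scenarios:
\begin{itemize}
\item[(E)] We have $\phi_j=j\pi/p$, and $N$ and $p$ are unrelated.
\item[(S)] We have $\phi_j-\phi_{j-1}\le\theta_0\pi/N$ for all $j$, where
$\theta_0<1$ is fixed.
\end{itemize}
We assume that $M:=\min\{N,p\}\ge3$. In both scenarios, all angular gaps are at most
$\pi/M$. Limits for $M\to\infty$ are uniform over all problems in the scenario.

\medskip

The problem splits into sampling problems. For $n\ge1$, let
\[\Lambda:=\{-\tfrac{n-1}2,-\tfrac{n-1}2+1,\ldots,\tfrac{n-1}2\},\qquad
D(t):=\sum_{\lambda\in\Lambda}e^{i\lambda t}=\frac{\sin(nt/2)}{\sin(t/2)},\]
and let $X_n$ be the space of real functions in the span of the $e^{i\lambda t}$,
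$\lambda\in\Lambda$, with the inner product of $L^2((0,2\pi),dt/2\pi)$.
Every $f\in X_n$ satisfies
\[f(t)=\langle f,D(\cdot-t)\rangle,\quad|f(t)|\le\sqrt n\|f\|,\quad
\|f'\|\le\tfrac n2\|f\|,\quad f(2\pi)=\pm f(0).\]
The Kaczmarz cycle for recovering an element of $X_n$ from its values at the nodes
$t_j:=2\phi_j$, $j=1,\ldots,p$, maps the error $f_0$ to $f_p$, where
\begin{equation}\label{cycle}
f_j=f_{j-1}-\frac{y_j}nD(\cdot-t_j),\qquad y_j=f_{j-1}(t_j),\qquad
r_j=\frac{y_j}{\sqrt n}.
\end{equation}
We denote the corresponding operators on the span of the $D(\cdot-t_j)$ by
$T_n$ and $W_n$. The following decomposition is essentially that of Hamaker and
Solmon \cite{HS}.

\begin{lemma}\label{split}
The operator $T$ of the tomography problem is orthogonally equivalent to
$T_1\oplus\ldots\oplus T_N$.
\end{lemma}

\begin{proof}
Let $u_{n,\phi}(\xi):=\pi^{-1/2}U_{n-1}(\xi_1\cos\phi+\xi_2\sin\phi)$, where
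$U_{n-1}$ is the Chebyshev polynomial of the second kind. By \cite{LS} and \cite{HS},
\begin{equation}\label{ridge}
\langle u_{n,\phi},u_{n',\phi'}\rangle
=\delta_{nn'}\frac{\sin n(\phi-\phi')}{n\sin(\phi-\phi')}.
\end{equation}
The integral of the unknown over the chord with angle $\phi$ and offset $s=\cos\psi$ is
$\sqrt{1-s^2}$ times a polynomial in $s$ of degree less than $N$. Expanding this
polynomial in the $U_{n-1}$ shows that the corresponding row is
$\frac2{\sqrt\pi}\sum_{n=1}^N\sin(n\psi)u_{n,\phi}$.

The matrix $(\sin\frac{nl\pi}{N+1})_{n,l=1}^N$ is a multiple of an orthogonal matrix.
Hence the $N$ rows of direction $j$ are mutually orthogonal, and the product of their
projectors is $I-\sum_{n=1}^Nu_{n,\phi_j}u_{n,\phi_j}^T$. By \eqref{ridge}, the spaces
$\operatorname{span}_ju_{n,\phi_j}$ are mutually orthogonal and invariant under these
products, and $u_{n,\phi_j}\mapsto n^{-1/2}D(\cdot-t_j)$ extends to an isometry.
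\end{proof}

The block $n=2$ already makes the plain method slow.

\begin{corollary}\label{plain}
The operator $T$ has the eigenvalue $-\prod_{j=1}^p\cos(\phi_j-\phi_{j-1})$.
In particular, we have $\|T^k\|\ge\cos^{Mk}(\pi/M)$.
\end{corollary}

\begin{proof}
In $X_2$, step $j$ maps $\sin(t/2-\phi_{j-1})$ to
$\cos(\phi_j-\phi_{j-1})\sin(t/2-\phi_j)$, and $\phi_p=\phi_0+\pi$.
The estimate follows from the concavity of $\log\cos$ on $[0,\pi/M]$.
\end{proof}

\section{The structure of a sorted cycle}

In this section, we fix $n$ and assume that
\begin{equation}\label{gap}
t_j-t_{j-1}\le\frac{2\pi\theta}n,\quad j=1,\ldots,p,\qquad\text{where }\theta<1.
\end{equation}
Then $p>n$, so $T_n$ acts on all of $X_n$. We consider the cycle \eqref{cycle} from a
function $f_0$ and put $d:=f_0-f_p$. We record the trajectory in the functions
\[g(t):=f_{j-1}(t),\qquad u(t):=f_{j-1}'(t),\qquad t\in(t_{j-1},t_j),\]
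and in the average $f_{\rm av}:=\frac1{2\pi}\sum_j(t_j-t_{j-1})f_{j-1}$.
For $\omega\in\R$, we write
\[\hat g(\omega):=\frac1{2\pi}\int_0^{2\pi}g(t)e^{-i\omega t}dt,\qquad
\rho(\omega):=\frac1n\sum_{j=1}^py_je^{-i\omega t_j}.\]
Note that $\rho=\hat d$ on $\Lambda$. The functions $e^{i\omega t}$ with
$\omega\in\Omega:=\Lambda+\Z$ form an orthonormal basis. By Hilbert's inequality,
the matrix with entries $1/(\omega-\lambda)$ and zero diagonal has norm at most $\pi$
on $\ell^2(\Omega)$.

\begin{lemma}\label{fourier}
We have $\hat g(\omega)=\sum_{\lambda\in\Lambda}h(\omega,\lambda)$ and
$\hat u(\omega)=\sum_{\lambda\in\Lambda}i\lambda h(\omega,\lambda)$, where
$h(\lambda,\lambda)=\hat f_{\rm av}(\lambda)$ and
\begin{align}
h(\omega,\lambda)&=\frac i{2\pi}\cdot
\frac{\rho(\omega)+e^{2\pi i(\lambda-\omega)}\hat f_p(\lambda)-\hat f_0(\lambda)}
{\omega-\lambda},&&\omega\in\R\setminus\{\lambda\},\label{h:real}\\
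h(\omega,\lambda)&=\frac i{2\pi}\cdot\frac{\rho(\omega)-\hat d(\lambda)}{\omega-\lambda},
&&\omega\in\Omega\setminus\{\lambda\}.\label{h:lattice}
\end{align}
\end{lemma}

\begin{proof}
The first three identities hold with
\[h(\omega,\lambda):=\frac1{2\pi}\sum_{j=1}^p\hat f_{j-1}(\lambda)
\int_{t_{j-1}}^{t_j}e^{i(\lambda-\omega)t}dt.\]
Evaluating the integrals, summing by parts and inserting
$\hat f_{j-1}(\lambda)-\hat f_j(\lambda)=y_je^{-i\lambda t_j}/n$ gives \eqref{h:real},
of which \eqref{h:lattice} is a special case.
\end{proof}

Although $g$ is not band-limited, it satisfies Bernstein's inequality up to a term
that involves only the total displacement $d$.

\begin{lemma}\label{bernstein}
We have $\|u\|\le\frac n2(\|g\|+2\|d\|)$.
\end{lemma}

\begin{proof}
For $\omega\in\Lambda$, put $\beta(\omega):=\omega$. Then \eqref{h:lattice} gives
\[\hat u(\omega)-i\beta(\omega)\hat g(\omega)
=\frac n{2\pi}\Big(\hat d(\omega)-\frac1n\sum_{\lambda\in\Lambda}\hat d(\lambda)\Big),\]
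which has norm at most $\frac n{2\pi}\|d\|$ in $\ell^2(\Lambda)$.
For $\omega\in\Omega\setminus\Lambda$, define $\beta(\omega)$ by
\[\sum_{\lambda\in\Lambda}\frac{\lambda-\beta(\omega)}{\omega-\lambda}=0.\]
All denominators have the same sign, so $\beta(\omega)$ is a convex combination of
points of $\Lambda$, and $|\beta|\le n/2$ on all of $\Omega$. This choice eliminates
the unknown quantity $\rho(\omega)$, and we obtain
\[\hat u(\omega)-i\beta(\omega)\hat g(\omega)
=\frac1{2\pi}\sum_{\lambda\in\Lambda}\frac{\lambda\hat d(\lambda)}{\omega-\lambda}
-\frac{\beta(\omega)}{2\pi}\sum_{\lambda\in\Lambda}\frac{\hat d(\lambda)}{\omega-\lambda}.\]
By Hilbert's inequality, this has norm at most $\frac n2\|d\|$ in
$\ell^2(\Omega\setminus\Lambda)$. Parseval's identity yields the claim.
\end{proof}

The central result says that, up to a bounded operator, the Cayley transform does not
depend on the nodes. We define $L_n:X_n\to X_n$ by
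\[\widehat{L_nf}(\omega):=-\frac i\pi
\Big(\sum_{\lambda\in\Lambda\setminus\{\omega\}}\frac1{\omega-\lambda}\Big)\hat f(\omega),
\qquad\omega\in\Lambda.\]
The multiplier is odd and imaginary, so $L_n$ is real and skew-symmetric, and
$\|L_n\|\le(1+\log n)/\pi$. We make no attempt to optimize the constants below.

\begin{theorem}\label{structure}
Under condition \eqref{gap}, we have
\[\|W_n-L_n\|\le441(1-\theta)^{-2}.\]
If $\theta\le\frac12$, then we also have
\begin{align}
&\|g\|\le90\sqrt\theta\,\|d\|,\label{g:small}\\
&\|r\|^2\le10^5\theta\,\|d\|^2\quad\text{whenever }f_0(0)=0.\label{r:small}
\end{align}
\end{theorem}

\begin{proof}
The restriction of $g$ to $(t_{j-1},t_j)$ has derivative $u$ and right endpoint value
$y_j$. Its left endpoint value is zero for $j\ge2$. For $j=1$, it is $f_0(0)$, and
$f_p(0)=0$ implies $|f_0(0)|=|d(0)|\le\sqrt n\|d\|$.

Let $\tilde g$ be linear on each interval with the same endpoint values as $g$. Then
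\eqref{gap} gives $\|\tilde g\|\le\sqrt{\theta/3}\,(\|r\|+\|d\|)$. On each interval,
$\tilde g'$ is the mean of $u$, so Wirtinger's inequality and Lemma \ref{bernstein} give
\[\|g-\tilde g\|\le\frac{2\theta}n\|u\|\le\theta(\|g\|+2\|d\|).\]
Together, these estimates show that
\begin{equation}\label{g:bound}
(1-\theta)\|g\|\le\sqrt\theta\,(3\|d\|+\|r\|).
\end{equation}

Next we compare $f_{\rm av}$ with $L_nd$. For $\omega\in\Lambda$, Lemma \ref{fourier}
yields
\[2\hat f_{\rm av}(\omega)=2\hat g(\omega)+\widehat{L_nd}(\omega)
+\frac i\pi\sum_{\lambda\in\Lambda\setminus\{\omega\}}
\frac{\hat d(\lambda)}{\omega-\lambda},\]
and hence
\begin{equation}\label{av:1}
\|2f_{\rm av}-L_nd\|\le2\|g\|+\|d\|.
\end{equation}
To compare $f_{\rm av}$ with $W_nd=f_0+f_p$, let $v\in X_n$ be a unit vector.
By \eqref{cycle},
\[\langle f_0+f_p-2f_{\rm av},v\rangle
=\frac1n\sum_{j=1}^p\Big(1-\frac{t_j}\pi\Big)y_jv(t_j).\]
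Here $|1-t_j/\pi|\le1$, and $y_jv(t_j)=\int_{t_{j-1}}^{t_j}(uv+gv')\,dt$, with the
additional term $f_0(0)v(0)$ when $j=1$. Using Lemma \ref{bernstein} again, we obtain
\begin{equation}\label{av:2}
\|W_nd-2f_{\rm av}\|\le\frac{2\pi}n\Big(\|u\|+\frac n2\|g\|\Big)+\|d\|
\le2\pi\|g\|+(2\pi+1)\|d\|.
\end{equation}

Now normalize $\|d\|=1$ and put $G:=\|g\|+1$. Statements \eqref{av:1} and \eqref{av:2}
give $\|W_nd-L_nd\|\le9G$. Since $L_n$ is skew-symmetric, \eqref{cayley} implies
\[\|r\|^2=\langle W_nd-L_nd,d\rangle\le9G.\]
Inserting this into \eqref{g:bound} gives $(1-\theta)G\le4+3\sqrt G\le7\sqrt G$, so
$G\le49(1-\theta)^{-2}$. As $I-T_n$ is onto, this proves the first claim.

If $\theta\le\frac12$, then $\|r\|\le42$, and \eqref{g:bound} gives \eqref{g:small}.
If in addition $f_0(0)=0$, then $y_j=\int_{t_{j-1}}^{t_j}u\,dt$ for all $j$, and the
Cauchy-Schwarz inequality yields
\[\|r\|^2\le\frac{4\pi^2\theta}{n^2}\|u\|^2\le\pi^2\theta(\|g\|+2)^2\le10^5\theta.
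\qedhere\]
\end{proof}

For the lower bounds, we need approximate eigenvectors, and we extend $T_n$ to complex
functions. Let $\lambda_1<\ldots<\lambda_n$ be the elements of $\Lambda$. The function
$\Phi(\mu):=\sum_{\lambda\in\Lambda}(\mu-\lambda)^{-1}$ has exactly one zero
$\mu_j=\lambda_j+\eta_j$ with $\eta_j\in(0,1)$ for each $j=1,\ldots,n-1$. We put
\[w_j(t):=\sum_{\lambda\in\Lambda}\frac{e^{i\lambda t}}{\mu_j-\lambda},\qquad
v_j:=\frac{iw_j}{\|w_j\|},\qquad\zeta_j:=e^{2\pi i\eta_j}.\]

\begin{lemma}\label{eigen}
The functions $v_j$ are orthonormal, and we have $v_j(0)=0$,
$\overline{v_j}=v_{n-j}$, $\eta_{n-j}=1-\eta_j$ and
\begin{equation}\label{cot}
\pi\cot(\pi\eta_j)=\log\frac{n-j}j+O\Big(\frac1{\min\{j,n-j\}}\Big).
\end{equation}
If $\theta\le\frac12$, then $\|T_nv_j-\zeta_jv_j\|\le50\,\theta^{1/4}$.
\end{lemma}

\begin{proof}
We have $w_j(0)=\Phi(\mu_j)=0$, and
$\langle w_j,w_l\rangle=\frac{\Phi(\mu_j)-\Phi(\mu_l)}{\mu_l-\mu_j}=0$ for $j\ne l$.
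The symmetries follow from $\mu_{n-j}=-\mu_j$. The recurrence and reflection formulas
for the digamma function $\psi$ give
\[0=\Phi(\mu_j)=\pi\cot(\pi\eta_j)+\psi(j+\eta_j)-\psi(n-j+1-\eta_j),\]
and $\psi(x)=\log x+O(1/x)$ yields \eqref{cot}.

Lemma \ref{fourier} and estimate \eqref{g:small} extend to complex $f_0$, because $g$
and $d$ depend linearly on $f_0$. Summing \eqref{h:real} over $\lambda$ at
$\omega=\mu_j$ eliminates $\rho(\mu_j)$ and leaves
\[\hat g(\mu_j)=\frac i{2\pi}
\big(\overline{\zeta_j}\langle T_nf_0,w_j\rangle-\langle f_0,w_j\rangle\big).\]
We choose $f_0=v_j$. Since $\|w_j\|\ge1$ and $\|d\|\le2$, we find
$|\langle T_nv_j,v_j\rangle-\zeta_j|\le2\pi\|g\|\le360\pi\sqrt\theta$. Finally,
$\|T_n\|\le1$ implies
$\|T_nv_j-\zeta_jv_j\|^2\le2|\langle T_nv_j,v_j\rangle-\zeta_j|$.
\end{proof}

\section{Equispaced directions}

In scenario (E), the blocks with $n\ge p$ violate condition \eqref{gap}.
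On the other hand, $W_n$ can now be computed explicitly, which also gives
much smaller constants.

\begin{theorem}\label{equi}
Let $t_j=2\pi j/p$.
\begin{itemize}
\item[a)] If $n\ge p/2$, then there is a skew-symmetric operator $L$ with
$\|L\|\le\frac1\pi\log p$ and $\|W_n-L\|\le3$.
\item[b)] If $n\le p/2$, then $\|W_n\|\le1+\frac54\log p$.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof, let $(Af)_j:=f(t_j)/\sqrt n$, $\alpha:=n/p$ and $\Gamma:=\alpha AA^T$,
so that $\Gamma_{jl}=D(t_j-t_l)/p$. We have $d=A^Tr$, and the condition $f_j(t_j)=0$
is the familiar triangular system $\alpha(Af_0)_j=\sum_{l\le j}\Gamma_{jl}r_l$,
see \cite{BE}. Since $W_nd=2f_0-d$, we obtain
\begin{equation}\label{sign}
\alpha(AW_nA^Tr)_j=\alpha r_j+\sum_{l=1}^p\sgn(j-l)\Gamma_{jl}r_l.
\end{equation}

The vectors $z_\omega:=p^{-1/2}(e^{i\omega t_j})_{j=1}^p$, with $\omega\in\Omega$ taken
modulo $p$, form an orthonormal basis of $\C^p$. In this basis,
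$\Gamma=\sum_{\lambda\in\Lambda}z_\lambda z_\lambda^*$ is diagonal, with entries
$m_\omega\in\{\lfloor\alpha\rfloor,\lceil\alpha\rceil\}$. The finite Fourier series of
the sawtooth function reads
\[\sgn(l)=\frac{2l}p-\frac ip\sum_{\nu=1}^{p-1}\cot\Big(\frac{\pi\nu}p\Big)
e^{2\pi i\nu l/p},\qquad|l|<p.\]
Hence the matrix $(\sgn(j-l)\Gamma_{jl})_{j,l}$ equals
$\Psi\Gamma-\Gamma\Psi-i\kappa$. Here $\Psi:=\diag(2j/p-1)_{j=1}^p$ has norm one, and
$\kappa$ is diagonal in the basis $(z_\omega)$, with entries
\[\kappa_\omega=\frac1p\sum_{\nu=1}^{p-1}m_{\omega-\nu}\cot\frac{\pi\nu}p.\]
The matrix $i\kappa$ is real and skew-symmetric. The cotangents sum to zero and the
$m_\omega$ differ by at most one, so
$|\kappa_\omega|\le\frac1\pi\sum_{1\le\nu<p/2}\frac1\nu\le\frac1\pi\log p$.

We identify $\mc R(A^T)$ with $\mc R(\Gamma)$ by the isometry in the polar
decomposition of $A$. With $F:=\alpha I-i\kappa$, identity \eqref{sign} becomes
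\begin{equation}\label{commutator}
\Gamma^{1/2}W_n\Gamma^{1/2}r=(F+\Psi\Gamma-\Gamma\Psi)r,
\end{equation}
and $\Gamma^{1/2}r$ ranges over all of $\mc R(\Gamma)$ as $f_0$ varies.

If $n\ge p$, then $\Gamma\ge I$, $\|\alpha\Gamma^{-1}\|\le2$ and
$\|\Psi\Gamma-\Gamma\Psi\|\le1$, because $\Gamma$ is within distance $\frac12$ of a
multiple of $I$. Hence statement a) holds with $L=-i\kappa\Gamma^{-1}$.

If $n<p$, then $\Gamma$ is an orthogonal projector. We use the block indices $1$ and
$0$ for its range and kernel. Then \eqref{commutator} reads
$W_nr_1=F_1r_1-\Psi_{10}r_0$ and $0=F_0r_0+\Psi_{01}r_1$, so
\begin{equation}\label{schur}
W_n=F_1+\Psi_{01}^*F_0^{-1}\Psi_{01}.
\end{equation}
For $\frac12\le\alpha<1$, statement a) follows with $L=F_1-\alpha I$, because
$\alpha+1/\alpha\le3$.

Now let $\alpha\le\frac12$. We index the kernel by the $\omega\in\Omega$ with
$\lambda_n<\omega<\lambda_1+p$, and put $x_{\omega\lambda}:=\pi(\omega-\lambda)/p\in(0,\pi)$
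for $\lambda\in\Lambda$. Direct summation shows that the entries of $\Psi_{01}$ have
modulus $b_{\omega\lambda}:=1/(p\sin x_{\omega\lambda})$, and that
$\alpha-i\kappa_\omega=-i\sum_\lambda b_{\omega\lambda}e^{ix_{\omega\lambda}}$.
For fixed $\omega$, the angles $x_{\omega\lambda}$ lie in an interval of length $\pi/2$.
This and the convexity of $1/\sin$ give
\begin{equation}\label{sums}
|\alpha-i\kappa_\omega|\ge\frac1{\sqrt2}\sum_\lambda b_{\omega\lambda},\qquad
\sum_\omega b_{\omega\lambda}\le\frac1\pi\int_{\frac\pi{2p}}^{\pi-\frac\pi{2p}}
\frac{dx}{\sin x}\le\frac2\pi\log\frac{4p}\pi.
\end{equation}
From $|(\Psi_{01}a)_\omega|^2\le(\sum_\lambda b_{\omega\lambda})
(\sum_\lambda b_{\omega\lambda}|a_\lambda|^2)$, we conclude that
\begin{equation}\label{half}
\||F_0|^{-1/2}\Psi_{01}\|^2\le\frac{2\sqrt2}\pi\log\frac{4p}\pi.
\end{equation}
Statement b) follows from \eqref{schur}, \eqref{half} and
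$\|F_1\|\le\frac12+\frac1\pi\log p$.
\end{proof}

We collect what is needed for the convergence analysis.

\begin{corollary}\label{collect}
There is a constant $c\ge1$, which is absolute in scenario (E) and depends only on
$\theta_0$ in scenario (S), such that
\[\|W_n\|+1\le\frac{\log\min\{n,p\}}\pi+c,\qquad\|W_n+W_n^T\|\le c,\qquad
n=1,\ldots,N.\]
In scenario (E) with $p\ge9$, we also have $\|W\|+1\le2+\frac54\log p$.
\end{corollary}

\begin{proof}
In scenario (S), apply Theorem \ref{structure} with $\theta=\theta_0$. In scenario (E),
apply it with $\theta=\frac12$ if $n\le p/2$, and apply Theorem \ref{equi}a) otherwise.
The last claim follows from Lemma \ref{split} and Theorem \ref{equi}, because
$3+\frac1\pi\log p\le1+\frac54\log p$ for $p\ge9$.
\end{proof}

\section{Acceleration by line-search}

The line-search replaces the number $M$ in Corollary \ref{plain} with $\log^2M$.
In this section and the next, the lower bounds come from the block
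\begin{equation}\label{block}
n:=\lfloor M\exp(-\sqrt{\log M})\rfloor.
\end{equation}
It satisfies $\log n\sim\log M$ and condition \eqref{gap} with $\theta=n/M$, which
tends to zero faster than every power of $1/\log M$.

\begin{theorem}\label{line}
In both scenarios, every method $K_\ell$ satisfies
\begin{equation}\label{rate}
\|e_{k+1}\|^2\le\Big(1-\frac{\pi^2}{(\log M+\pi c)^2}\Big)\|e_k\|^2.
\end{equation}
For the line-search, this is asymptotically exact:
\[\lim_{M\to\infty}\ \sup_{k\ge0}\
\Big|E_1(k)-\exp\Big(-\frac{\pi^2k}{2\log^2M}\Big)\Big|=0.\]
\end{theorem}

\begin{proof}
Estimate \eqref{rate} follows from Lemmas \ref{basic} and \ref{split} and Corollary
\ref{collect}. Since $E_1$ is monotone with values in $[0,1]$, it suffices to show that
$E_1(k)\to e^{-\pi^2\tau/2}$ for $k=\lfloor\tau\log^2M\rfloor$ and every fixed
$\tau>0$. The upper bound follows from \eqref{rate}.

For the lower bound, start in the block \eqref{block} from the real unit vector
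$e_0:=(v_1+v_{n-1})/\sqrt2$. This function and all functions in the range of $T_n$
vanish at zero, and hence so do all errors. By \eqref{step} and \eqref{r:small}, all
step-sizes equal $\frac12+O(\theta)$. Since $\frac12(I+T_n)$ is a contraction,
Lemma \ref{eigen} gives
\[\|e_k\|=\Big\|\Big(\frac{I+T_n}2\Big)^ke_0\Big\|+O(k\theta)
=|\cos(\pi\eta_1)|^k+O(k\theta^{1/4}).\]
By \eqref{cot}, we have $\pi\eta_1\sim\pi/\log M$, so $\|e_k\|\to e^{-\pi^2\tau/2}$.
\end{proof}

\begin{remark}
The proof shows that the fixed step-size $\frac12$ also achieves \eqref{rate}.
To see the size of the effect at a fixed resolution $N\ge5$, let the largest angular
gap tend to zero. Then $\|T\|\to1$, so the plain method stalls. In the orthonormal
basis $v_1,\ldots,v_{n-1},D/\sqrt n$, the operator $T_n$ tends to
$\diag(\zeta_1,\ldots,\zeta_{n-1},0)$, because $T_nD(\cdot-t_1)=0$.
With $H:=\sum_{l=1}^{N-1}1/l$, the equation $\Phi(\mu_j)=0$ gives
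$1/\eta_j\le H/(1-\eta_j)$. By symmetry, both $\eta_j$ and $1-\eta_j$ are at least
$1/(1+H)$. In the limit, every method $K_\ell$ therefore has a contraction factor of at
most $\cos(\pi/(1+H))$ per cycle. This is less than $0.83$ for $N=40$ and less than
$0.94$ for $N=1000$.
\end{remark}

\section{Acceleration by affine search}

The affine search gains another square root. If $T$ were orthogonal, we would use the
Chebyshev polynomials of a circular arc. The next lemma shows that they work equally
well for a non-normal $T$ when the symmetric part of $W$ is bounded.

\begin{lemma}\label{arc}
Let $\|W+W^T\|\le c$ and $\|W\|\le1/\sigma$ with $0<\sigma\le1$, and put
$s:=\sigma/\sqrt{1+\sigma^2}$. Then there are polynomials $q_k\in\mc Q_k$ with
\[\|q_k(T)\|\le\frac{2(1+C\sigma^{3/2})^k}{(1+s)^k+(1-s)^k},\qquad k\ge0,\]
where $C$ depends only on $c$.
\end{lemma}

\begin{proof}
The binomial series $\sqrt{1+z}=1+z\sum_{j\ge0}a_jz^j$ satisfies $\sum_j|a_j|=1$ and
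$|a_j|=O((j+1)^{-3/2})$. We define
\[V:=\sigma W,\qquad Z:=\sum_{j\ge0}a_jV^{2j},\qquad
\Xi:=(1+\sigma^2)^{-1/2}(I+V^2Z).\]
Then $\|V\|\le1$, $\|Z\|\le1$ and $\Xi^2=(1-s^2)I+s^2W^2$. Comparing odd powers of $V$
and $-V^T$, we find
\[\|VZ+(VZ)^T\|\le\sum_{j\ge0}|a_j|\min\{2,(2j+1)c\sigma\}=O(\sqrt\sigma).\]
Let $x$ be arbitrary and $y:=Wx$, so that $\Xi x=(1+\sigma^2)^{-1/2}(x+\sigma VZy)$.
Since $\langle y,x\rangle\ge0$ and $\|W^Tx\|\le\|y\|+c\|x\|$, we have
\begin{align*}
|\langle y,\Xi x\rangle|&\le\langle y,x\rangle+O(\sigma^{3/2})\|y\|^2,\\
\|\Xi x\|^2&\le\|x\|^2+2\sigma^2|\langle W^Tx,Zy\rangle|+\sigma^2\|y\|^2\\
&\le\|x\|^2+O(\sigma^2)(\|x\|^2+\|y\|^2).
\end{align*}
With $\|x\|^2+\|y\|^2\le\|x+y\|^2$, this gives
$\|y\pm\Xi x\|^2\le(1+O(\sigma^{3/2}))\|y+x\|^2$. In other words, the commuting
operators $Y_\pm:=(W\pm\Xi)(W+I)^{-1}$ have norm at most $1+C\sigma^{3/2}$.

From $T=(W-I)(W+I)^{-1}$, we obtain $Y_++Y_-=I+T$ and $Y_+Y_-=(1-s^2)T$. Hence
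$Y_+^k+Y_-^k=\pi_k(T)$, where
\[\pi_0=2,\qquad\pi_1=1+z,\qquad\pi_{k+1}=(1+z)\pi_k-(1-s^2)z\pi_{k-1}.\]
Since $\pi_k(1)=(1+s)^k+(1-s)^k$, the polynomials $q_k:=\pi_k/\pi_k(1)$ are as required.
\end{proof}

For the converse, we use two known facts. Let $|q|_\infty$ denote the maximum of $|q|$
on the unit circle, and let $\mc C_\delta:=\{e^{it}:\delta\le t\le2\pi-\delta\}$
with $0<\delta<\pi$. The sharp Remez inequality \cite{TY} states that every polynomial
$q$ of degree at most $k$ satisfies
\begin{equation}\label{remez}
|q|_\infty\le\cosh\big(k\arcosh\sec\tfrac\delta2\big)\max_{\mc C_\delta}|q|.
\end{equation}
Moreover, by the minimax theorem \cite{Sion}, for any finitely many points $z_j\in\C$
there is a probability vector $\nu$ with
\begin{equation}\label{minimax}
\inf_{q\in\mc Q_k}\sum_j\nu_j|q(z_j)|^2=\inf_{q\in\mc Q_k}\max_j|q(z_j)|^2.
\end{equation}
This is the standard way to construct worst-case vectors for normal matrices,
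see \cite{GG}.

\begin{theorem}\label{affine}
In both scenarios, we have
\[E_\infty(k)\le2\exp\Big(-\frac{(\pi-o(1))k}{\log M}\Big)\]
as $M\to\infty$, where the term $o(1)$ does not depend on $k$, and
\[\lim_{M\to\infty}\ \sup_{k\ge0}\
\Big|E_\infty(k)-\sech\Big(\frac{\pi k}{\log M}\Big)\Big|=0.\]
\end{theorem}

\begin{proof}
By Corollary \ref{collect}, Lemma \ref{arc} applies with
$1/\sigma=\frac1\pi\log M+c$. Together with \eqref{krylov}, it gives the first claim,
and it gives $\limsup E_\infty(k)\le\sech(\pi\tau)$ for $k=\lfloor\tau\log M\rfloor$
and fixed $\tau>0$. By monotonicity, it remains to prove the matching lower bound.
Implicit constants may depend on $\tau$.

Consider the block \eqref{block}, and put $J:=\lceil\log^2n\rceil$ and
$\delta:=2\pi\eta_J$. By \eqref{cot}, we have $\delta\sim2\pi/\log M$ and
$|\eta_{j+1}-\eta_j|=O(1/J)$ for $J\le j<n-J$. Since $\eta_{n-J}=1-\eta_J$, we can
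select a set $\mc J$ of $O(J)$ indices, invariant under $j\mapsto n-j$, such that every
point of $\mc C_\delta$ is within distance $O(1/J)$ of some $\zeta_j$ with $j\in\mc J$.

The factor in \eqref{remez} tends to $\cosh(\pi\tau)$, and $k/J\to0$. With Bernstein's
inequality $|q'|_\infty\le k|q|_\infty$, we obtain
\begin{equation}\label{net}
\max_{j\in\mc J}|q(\zeta_j)|\ge(\sech(\pi\tau)-o(1))|q|_\infty
\qquad\forall\,q\in\mc Q_k.
\end{equation}
Let $\nu$ be the vector from \eqref{minimax} for the points $\zeta_j$, $j\in\mc J$.
As the polynomials are real, we may assume that $\nu_j=\nu_{n-j}$. Put
\[\nu_j':=\Big(1-\frac1J\Big)\nu_j+\frac1{J\,\#\mc J},\qquad
|q|_2:=\Big(\sum_{j\in\mc J}\nu_j'|q(\zeta_j)|^2\Big)^{1/2}.\]
Since $|q|_\infty\ge q(1)=1$, statements \eqref{minimax} and \eqref{net} yield
\[|q|_2\ge\sech(\pi\tau)-o(1)\quad\text{and}\quad|q|_\infty=O(J)|q|_2
\qquad\forall\,q\in\mc Q_k.\]
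By Lemma \ref{eigen}, the function $e_0:=\sum_{j\in\mc J}\sqrt{\nu_j'}\,v_j$ is a real
unit vector, and $\|T_n^lv_j-\zeta_j^lv_j\|\le50\,l\,\theta^{1/4}$. The coefficients of
$q$ are bounded by $|q|_\infty$, so
\[\|q(T_n)e_0\|\ge|q|_2-O(k^2J^{1/2}\theta^{1/4})|q|_\infty
\ge\big(1-O(k^2J^{3/2}\theta^{1/4})\big)|q|_2\]
for all $q\in\mc Q_k$. Hence $E_\infty(k)\ge\sech(\pi\tau)-o(1)$.
\end{proof}

Lemma \ref{basic} and Corollary \ref{collect} also give an explicit bound.

\begin{corollary}\label{explicit}
In scenario (E) with $p\ge9$, we have
\[E_\infty(k)\le\frac{2+\frac54\log p}{k+1}.\]
\end{corollary}

For $p=180$ and $p=1000$, the affine search therefore halves every error within $16$
and $21$ cycles, respectively. By Corollary \ref{plain}, the plain method needs at
least $26$ and $141$ cycles in the worst case.

\begin{remark}
a) For $1<\ell<\infty$, the error $E_\ell(k)$ lies between $E_\infty(k)$ and the bound
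from \eqref{rate}. We have not determined its exact order. However, $K_\ell$ and
$K_\infty$ agree for $\ell$ cycles. By Lemma \ref{basic} and Corollary \ref{collect},
restarting every $\ell=\lceil\frac2\pi\log M+2c\rceil$ cycles reaches relative error
$\eps\le\frac12$ in $O(\log M\log(1/\eps))$ cycles with $O(\log M)$ stored vectors.

\medskip

b) For a fixed object, even the logarithm disappears. If $e^{(n)}$ is the component of
$e_0$ in block $n$, then \eqref{cesaro} and Corollary \ref{collect} show that
$K_\infty$ satisfies
\[\|e_k\|^2\le\sum_{n=1}^N\min\Big\{1,\frac{c+\log n}{k+1}\Big\}^2\|e^{(n)}\|^2.\]
Let $x_0=0$, and let the data come from the orthogonal projection of a fixed
$L^2$ function onto the polynomials of degree less than $N$. Then $\|e^{(n)}\|$ is at
most the norm of the component of that function in $\operatorname{span}_\phi u_{n,\phi}$.
By dominated convergence, $\|e_k\|\to0$ uniformly in $N$ and $p$.

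\medskip

c) The upper bounds in Theorems \ref{line} and \ref{affine} hold with $M=n$ for the
recovery of a single element of $X_n$ from sorted samples satisfying \eqref{gap} with
fixed $\theta<1$. They require no weights, and they do not depend on the number of
samples or on their clustering. This problem is treated by weighted randomization in
\cite{SV} and by reordering in \cite{Gordon}.
\end{remark}

\section{Comparison with relaxation and symmetrization}

The two classical modifications that keep the directions sorted cannot match these
rates. Throughout this section, we consider scenario (E) with $N\ge p$.

\begin{proposition}
If every projection step is multiplied by a relaxation parameter $\gamma\in(0,2)$,
then the spectral radius of the cycle is at least $1-\pi\sqrt{2/p}$.
\end{proposition}

\begin{proof}
The rows of each direction are orthogonal, so Lemma \ref{split} remains valid. In the
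block $n=p$, all rows are orthogonal, and the cycle is $(1-\gamma)I$. This proves the
claim for $\gamma\le\pi\sqrt{2/p}$.

In the block $n=2$, the cycle is $-(\diag(1-\gamma,1)R^{-1})^p$, where $R$ is the
rotation by $\pi/p$. The matrix in parentheses has the characteristic polynomial
$\chi(z)=z^2-(2-\gamma)\cos(\pi/p)z+1-\gamma$. If $\gamma>\pi\sqrt{2/p}$, then
$\eps:=2\pi^2/(\gamma p^2)\le\gamma/2$ and
\[\chi(1-\eps)\le\eps^2-\gamma\eps+\pi^2/p^2\le0.\]
Hence $\chi$ has a real zero $z\ge1-\eps$, and $z^p\ge1-p\eps\ge1-\pi\sqrt{2/p}$.
\end{proof}

The symmetric cycle runs through the rows forward and then backward, so its error
operator is $T^TT$. This is the setting of the Chebyshev estimate in \cite{HR}.
Here, however, the backward sweep undoes the rotation on which the speedup rests.

\begin{proposition}
There is an initial error $e_0\ne0$ for which every method $K_\ell$, applied to the
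symmetric cycle, satisfies $\|e_k\|\ge(1-o(1))\|e_0\|$ for all $k\le p^{1/7}$ as
$p\to\infty$.
\end{proposition}

\begin{proof}
We use the notation from the proof of Theorem \ref{equi}. Let $n\le p/2$ be odd, so
that $0\in\Lambda$ and $Fz_0=\alpha z_0$. The convexity of $1/\sin$ gives
$\sum_\lambda b_{\omega\lambda}\ge nb_{\omega0}$, and \eqref{sums} yields
\[\||F_0|^{-1/2}\Psi_{01}z_0\|^2\le\frac{\sqrt2}n\sum_\omega b_{\omega0}
=O\Big(\frac{\log p}n\Big).\]
By \eqref{schur} and \eqref{half}, both $W_nz_0-\alpha z_0$ and $W_n^Tz_0-\alpha z_0$
have norm $O(n^{-1/2}\log p)$. Since $T_n=I-2(W_n+I)^{-1}$ and
$\|(W_n+I)^{-1}\|\le1$, the symmetric operator $T_n^TT_n$ has an eigenvalue within
distance $O(n^{-1/2}\log p)$ of $(1-\alpha)^2/(1+\alpha)^2$.

Letting $n$ run through the odd numbers in $[p^{2/3},p/2]$, we see that every point of
$[\frac19,1]$ is within distance $O(p^{-1/3}\log p)$ of an eigenvalue of $T^TT$ in that
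interval. For $k=\lfloor p^{1/7}\rfloor$, we have $k^2p^{-1/3}\log p\to0$. By Markov's
inequality on $[\frac19,1]$, every $q\in\mc Q_k$ therefore has modulus at least
$1-o(1)$ at one of these eigenvalues. Let $e_0$ be the combination of orthonormal
eigenvectors with the coefficients $\sqrt{\nu_j}$ from \eqref{minimax}. Then
$\|q(T^TT)e_0\|\ge1-o(1)$ for all $q\in\mc Q_k$.
\end{proof}

\end{document}
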